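# Hardness of D-optimal partitioning: a short proof from a 2×2 factorial design

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the effect of a treatment varies with covariates, a D-optimal experiment divides its subjects into two groups so as to maximize the sum of the log-determinants of their information matrices. Wang, Xie and Ryzhov proved that, unless $P=NP$, no polynomial-time algorithm solves this problem to within any additive constant. We give a short, elementary proof of their theorem. Each variable of a linear system is represented by four individuals forming a 2×2 factorial design, and the two information matrices can be made equal exactly when the system has a $\pm1$ solution. The only outside result we use is the NP-completeness of one-in-three satisfiability. The same argument rules out an additive error of $n^{1-\varepsilon}$ for $n$ individuals, even when all covariates are binary.

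## 1 Introduction

An experimenter who wants to learn which people benefit from an intervention must estimate a regression in both the treatment group and the control group. The two groups compete for the same subjects. Wang et al. (2026) formalized this tradeoff as the *D-optimal partitioning* problem. Their main theorem states that no polynomial-time algorithm approximates it to within an additive constant, unless $P=NP$.

Their proof begins with a gap version of MAX-CUT on graphs of degree at most 3 (Alimonti & Kann, 2000), whose hardness rests on the PCP theorem. The graph is encoded as a small perturbation of an identity matrix, and the cut value appears in the second-order term of an expansion of the log-determinant. One must then control the remainder, bound the partitions that do not have the intended form, and tune the perturbation to the size of the graph.

This paper avoids all of these steps by asking an exact question: can the two information matrices be made *equal*? The objective has an explicit upper bound that is attained precisely in that case. With binary data, every other partition misses the bound by at least an inverse polynomial, and independent copies of the data make this loss exceed any constant. It therefore suffices to show that the exact question is NP-hard.

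To do so, we replace each column $\boldsymbol a_j$ of a binary matrix $\boldsymbol A$ by the four vectors $(s,\,t\boldsymbol a_j,\,\boldsymbol e_j)$ with $s,t\in\{0,1\}$. These are the corners of a rectangle. Equality of the information matrices forces us to treat one diagonal of each rectangle, and the choice of diagonal is a sign $w_j$. Everything in the difference of the two matrices then cancels, except for the vector $\boldsymbol A\boldsymbol w$.

Our contributions are as follows: 1) We give a one-formula reduction from $\pm1$ solvability of a linear system to exact balancing of information matrices. It needs no sparsity or intersection conditions on the system. 2) We deduce the full theorem of Wang et al. (2026), with no prior inapproximability result and no perturbation analysis. 3) We show that the same proof covers binary covariates and errors that grow almost linearly with the number of individuals.

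## 2 Literature review

The problem and the theorem are due to Wang et al. (2026). They also expressed the objective through a normalized signed sum of outer products. We rederive that identity as (7) below. They used it to draw a parallel with matrix discrepancy, whereas we use it inside the hardness proof.

The closest earlier work comes from discrepancy theory. Spielman & Zhang (2022) proved that it is NP-hard to decide whether a signed sum of outer products can vanish, even with a constant gap in operator norm. Jourdan et al. (2023) independently obtained a related result, and Vagnozzi (2026) improved the constant. Thus, the hardness of exact balancing is known. Citing it would only move the main difficulty elsewhere, so we prove it by a simpler reduction. Section 3.3 compares the constructions.

Several of our ingredients have precedents. To prove hardness of A- and E-optimal design under partition constraints, Bansal & Xu (2026) use the same layout of coordinates: one per equation, one per variable, and one extra. They also use pairs of vectors differing by a multiple of a column of the system. In their setting, a matroid constraint enforces the binary choices and large weights create the gap, while our instances have neither. The cancellation we exploit is the classical interaction contrast of a factorial experiment. Signed configurations that cancel low-order moments also appear in the reductions of Gandikota et al. (2016). Finally, taking disjoint copies is a standard way to exclude additive guarantees (Garey & Johnson, 1979, Ch. 6).

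## 3 Model and hardness result

Section 3.1 states the problem, and Section 3.2 presents the reduction and the theorem. Section 3.3 relates the argument to other results and is not needed for the proof.

### 3.1 Formulation

Let $\boldsymbol X\in\mathbb Q^{n\times d}$ have full column rank and rows $\boldsymbol x_1^\top,\dots,\boldsymbol x_n^\top$. For a treatment group $S\subseteq\{1,\dots,n\}$, write $\boldsymbol M_S=\sum_{i\in S}\boldsymbol x_i\boldsymbol x_i^\top$. The unconstrained D-optimal partitioning problem is to maximize

$$f(S)=\log\det\boldsymbol M_S+\log\det\boldsymbol M_{S^c},$$

where $\log 0=-\infty$. A set $S_0$ is an *additive $\alpha$-approximation* if

$$f(S_0)\ge\max_S f(S)-\alpha. \tag{1}$$

We identify $S$ with the signs $Z_i=1$ for $i\in S$ and $Z_i=-1$ otherwise, and put

$$\boldsymbol M=\boldsymbol M_S+\boldsymbol M_{S^c}=\boldsymbol X^\top\boldsymbol X,\qquad \boldsymbol D=\boldsymbol M_S-\boldsymbol M_{S^c}=\sum_{i=1}^n Z_i\boldsymbol x_i\boldsymbol x_i^\top .$$

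We call $S$ *balanced* if $\boldsymbol D=\boldsymbol 0$. The *loss* of $S$ is

$$\Delta(S)=2\log\det(\boldsymbol M/2)-f(S).$$

The first term does not depend on $S$, so maximizing $f$ is the same as minimizing $\Delta$.

### 3.2 Impossibility of additive approximation

We reduce from the following decision problem.

**Definition 3.1.** *Given $\boldsymbol A\in\{0,1\}^{m\times p}$, the ZERO-DISCREPANCY problem asks whether $\boldsymbol A\boldsymbol w=\boldsymbol 0$ for some $\boldsymbol w\in\{-1,1\}^p$.*

This problem is well known to be NP-complete. Indeed, given a list of triples of Boolean variables, without negations, it is NP-complete to decide whether some assignment makes exactly one variable in each triple true (Schaefer, 1978; Garey & Johnson, 1979, problem LO4). Introduce one extra variable $w_0$, and write $w_0+w_a+w_b+w_c=0$ for each triple $\{a,b,c\}$. Solutions can be negated, so we may take $w_0=1$. The equation then says that exactly one of $w_a,w_b,w_c$ equals $1$.

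Deleting redundant equations and unused variables takes polynomial time and does not change the answer. We may therefore assume that $\boldsymbol A$ has rank $m$ and no zero column.

The first lemma below turns ZERO-DISCREPANCY into a question about balance, and the second shows that the objective detects balance. All proofs are given in the Appendix.

**Lemma 3.1.** *Let $\boldsymbol A\in\{0,1\}^{m\times p}$ have rank $m$ and nonzero columns $\boldsymbol a_1,\dots,\boldsymbol a_p$. Let $\boldsymbol e_1,\dots,\boldsymbol e_p$ be the standard basis of $\mathbb R^p$, and let $\boldsymbol X$ have the $4p$ rows*

$$\boldsymbol x_{jst}=(s,\;t\boldsymbol a_j,\;\boldsymbol e_j)\in\{0,1\}^{1+m+p},\qquad j=1,\dots,p,\quad s,t\in\{0,1\}. \tag{2}$$

*Then $\boldsymbol X$ has full column rank. It admits a balanced set if and only if $\boldsymbol A\boldsymbol w=\boldsymbol 0$ for some $\boldsymbol w\in\{-1,1\}^p$.*

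**Lemma 3.2.** *Let $\boldsymbol X\in\{0,1\}^{n\times d}$ have full column rank. Then $\Delta(S)=0$ if $S$ is balanced, and $\Delta(S)\ge (nd)^{-2}$ otherwise.*

**Theorem 3.1** (Wang et al., 2026, Theorem 3.1)**.** *Fix any $\alpha>0$. Unless $P=NP$, no polynomial-time algorithm returns an additive $\alpha$-approximation for every instance of unconstrained D-optimal partitioning.*

To prove the theorem, we run the supposed algorithm on more than $\alpha(nd)^2$ copies of (2), placed in disjoint coordinates. If a balanced set exists, the algorithm cannot afford to lose $(nd)^{-2}$ on every copy, so it must balance one of them. Using more copies gives a stronger statement.

**Corollary 3.1.** *Fix $\alpha>0$ and $0<\varepsilon\le1$. Theorem 3.1 remains true if the permitted error on instances with $N$ individuals is $\alpha N^{1-\varepsilon}$, and all covariates are restricted to $\{0,1\}$.*

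### 3.3 Relation to discrepancy and determinant maximization

Theorem 3.1 can also be obtained by combining (7) and the copying argument with Theorem 4.1 of Spielman & Zhang (2022). Their reduction stores the equations on the diagonal of $\boldsymbol D$. It uses the off-diagonal entries to make the vectors representing one variable take the same sign, which requires that two equations share at most one variable. They therefore first rewrite the system using an equality gadget with seven equations and thirteen auxiliary variables, which also limits each variable to three occurrences. They then attach a special orthonormal basis of $\mathbb R^3$ to each variable, and add padding coordinates and vectors. Vagnozzi (2026) needs the same intersection condition and uses Hadamard matrices.

Those constructions yield operator-norm gaps, which ours does not aim to do. Lemma 3.2 shows that integrality already supplies a large enough gap for Theorem 3.1. Construction (2) stores all the equations in a single column of $\boldsymbol D$, and checks each variable in a column of its own. The equations may then overlap arbitrarily, so the equality gadget, the special bases and the padding are all unnecessary.

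If one is willing to use the PCP theorem, the discrepancy results give a larger error bound for general rational data. Lemmas 3.2 and 5.4 of Spielman & Zhang (2022) produce instances with $\boldsymbol M=\boldsymbol I$ for which it is NP-hard to distinguish two cases. Either a balanced set exists, or every $\boldsymbol D$ has a constant fraction of diagonal entries of magnitude at least $1/50$. In the second case, (7) gives $\Delta(S)\ge\operatorname{tr}(\boldsymbol D^2)\ge cd$ for an absolute constant $c>0$.

An error linear in $d$ is also attainable. Choosing one of $(\boldsymbol x_i,\boldsymbol 0)$ and $(\boldsymbol 0,\boldsymbol x_i)$ for each $i$ expresses the problem as determinant maximization in dimension $2d$ over a partition matroid of rank $n$. If the optimum is finite, then $n\ge2d$, and the randomized algorithm of Laddha (2026, Theorem 1.2) achieves additive error $4d+\varepsilon$ with high probability.

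## 4 Conclusion

The additive inapproximability of D-optimal partitioning follows from the difficulty of balancing two information matrices exactly, and that difficulty can be shown with four binary vectors per variable. Like the original proof, ours uses instances in which the number of covariates is proportional to the number of individuals. It does not address experiments with a fixed number of covariates.

## 5 Appendix: proofs

### 5.1 Proof of Lemma 3.1

The row space of $\boldsymbol X$ contains

$$\boldsymbol x_{j00}=(0,\boldsymbol 0,\boldsymbol e_j),\qquad \boldsymbol x_{j10}-\boldsymbol x_{j00}=(1,\boldsymbol 0,\boldsymbol 0),\qquad \boldsymbol x_{j01}-\boldsymbol x_{j00}=(0,\boldsymbol a_j,\boldsymbol 0).$$

The $\boldsymbol a_j$ span $\mathbb R^m$, so $\boldsymbol X$ has full column rank.

For any signs $Z_{jst}$, the column of $\boldsymbol D$ indexed by the $j$th of the last $p$ coordinates is

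$$\sum_{s,t}Z_{jst}\,\boldsymbol x_{jst}=\Big(Z_{j10}+Z_{j11},\;\;(Z_{j01}+Z_{j11})\,\boldsymbol a_j,\;\;\sum_{s,t}Z_{jst}\,\boldsymbol e_j\Big). \tag{3}$$

If $\boldsymbol D=\boldsymbol 0$, then, since $\boldsymbol a_j\ne\boldsymbol 0$, we get $Z_{j10}=Z_{j01}=-Z_{j11}$ and hence $Z_{j00}=Z_{j11}$. Thus, every balanced set has signs of the form

$$Z_{jst}=(-1)^{s+t}w_j,\qquad \boldsymbol w\in\{-1,1\}^p. \tag{4}$$

Now take any signs of the form (4). Because $s^2=s$ and $t^2=t$,

$$\boldsymbol x_{jst}\boldsymbol x_{jst}^\top=\begin{pmatrix} s & st\,\boldsymbol a_j^\top & s\,\boldsymbol e_j^\top\\ st\,\boldsymbol a_j & t\,\boldsymbol a_j\boldsymbol a_j^\top & t\,\boldsymbol a_j\boldsymbol e_j^\top\\ s\,\boldsymbol e_j & t\,\boldsymbol e_j\boldsymbol a_j^\top & \boldsymbol e_j\boldsymbol e_j^\top\end{pmatrix}. \tag{5}$$

Summing over $s,t$ with weights $(-1)^{s+t}$ sends each of $1$, $s$ and $t$ to $0$, and sends $st$ to $1$. Multiplying by $w_j$ and summing over $j$ therefore gives

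$$\boldsymbol D=\begin{pmatrix}0&(\boldsymbol A\boldsymbol w)^\top&\boldsymbol 0\\ \boldsymbol A\boldsymbol w&\boldsymbol 0&\boldsymbol 0\\ \boldsymbol 0&\boldsymbol 0&\boldsymbol 0\end{pmatrix}. \tag{6}$$

Hence the balanced sets are exactly those of the form (4) with $\boldsymbol A\boldsymbol w=\boldsymbol 0$. ∎

### 5.2 Proof of Lemma 3.2

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the symmetric matrix $\boldsymbol C=\boldsymbol M^{-1/2}\boldsymbol D\boldsymbol M^{-1/2}$, and let $\|\cdot\|$ denote the spectral norm. The matrices $\boldsymbol M_S$ and $\boldsymbol M_{S^c}$ equal $\frac12\boldsymbol M^{1/2}(\boldsymbol I\pm\boldsymbol C)\boldsymbol M^{1/2}$. Both are positive semidefinite, so $|\lambda_i|\le1$. Taking determinants gives

$$\Delta(S)=-\sum_{i=1}^d\log(1-\lambda_i^2)\;\ge\;\sum_{i=1}^d\lambda_i^2\;\ge\;\|\boldsymbol C\|^2. \tag{7}$$

If $S$ is balanced, then $\boldsymbol C=\boldsymbol 0$ and $\Delta(S)=0$. Otherwise, $\boldsymbol D=\boldsymbol M^{1/2}\boldsymbol C\boldsymbol M^{1/2}$ is a nonzero integer matrix, so

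$$1\le\|\boldsymbol D\|\le\|\boldsymbol M\|\,\|\boldsymbol C\|\le\operatorname{tr}(\boldsymbol M)\,\|\boldsymbol C\|\le nd\,\|\boldsymbol C\|.$$

By (7), $\Delta(S)\ge(nd)^{-2}$. ∎

### 5.3 Proof of Theorem 3.1

Suppose that a polynomial-time algorithm guarantees (1). Rounding up, we may assume that $\alpha$ is an integer. Given an instance $\boldsymbol A$ of ZERO-DISCREPANCY, let $\boldsymbol X\in\{0,1\}^{n\times d}$ be the matrix of Lemma 3.1, and put $r=\alpha(nd)^2+1$.

Run the algorithm on the block-diagonal matrix consisting of $r$ copies of $\boldsymbol X$. This matrix is binary, has full column rank, and has polynomial size. The output is a list $S_1,\dots,S_r$ of treatment groups, one for each copy. Determinants multiply over blocks, so its objective value is

$$2r\log\det(\boldsymbol M/2)-\sum_{\ell=1}^r\Delta(S_\ell),$$

where $\boldsymbol M$ and $\Delta$ refer to $\boldsymbol X$.

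If $\boldsymbol X$ admits a balanced set, using it in every copy gives total loss zero. Then (1) implies $\sum_\ell\Delta(S_\ell)\le\alpha$, so some $\ell$ satisfies

$$\Delta(S_\ell)\le\alpha/r<(nd)^{-2}. \tag{8}$$

By Lemma 3.2, this $S_\ell$ is balanced. If $\boldsymbol X$ admits no balanced set, then of course no $S_\ell$ is balanced.

We can test each $S_\ell$ for balance in integer arithmetic. By Lemma 3.1, this decides ZERO-DISCREPANCY in polynomial time, so $P=NP$. ∎

### 5.4 Proof of Corollary 3.1

Fix an integer $q\ge1/\varepsilon$, and repeat the preceding proof with $r=(2\alpha n^3d^2)^q$. The instance is still binary and of polynomial size, and it has $N=rn$ individuals. In place of (8), we obtain

$$\Delta(S_\ell)\le\frac{\alpha(rn)^{1-\varepsilon}}{r}\le\frac{\alpha n}{r^{\varepsilon}}\le\frac{1}{2(nd)^2}<(nd)^{-2}.$$

The rest of the argument is unchanged. ∎
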